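# ε-Optimal Multiple Response Learning Automata with Exactly Linear Mean Dynamics

Claude

*Autonomous unpublished manuscript*

Abstract— **A learning automaton is ergodic in the mean when its expected state obeys a convergent linear recursion. We determine how many real statistics such a recursion must carry, when its matrix may have negative entries, for the automaton to be nearly optimal. For $K$ actions and responses in $[0,1]$, we construct a multiple response automaton with $O(K^2\log^2(K/\epsilon))$ statistics whose recursion is exact in every stationary environment. Even if the environment changes arbitrarily and reacts to past actions, its expected average response exceeds that of any fixed action by at most $\epsilon$, on every window longer than a threshold $(K/\epsilon)^{O(K)}$. For fixed $K$ and $\epsilon\to0$, at least $(1-o(1))\binom K2\pi^{-2}\log^2(1/\epsilon)$ statistics are necessary, even for stationary environments. Finally, we show that automata with a finite classical or quantum memory need a recursion of size $\Omega_K(\epsilon^{-(K-1)/2})$ to give the same guarantee in reactive environments.**

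## I. Introduction

A learning automaton should find a good action in an unknown environment, and find another when the environment changes. Its designer would also like to compute how it will behave. The classical linear schemes force a choice among these aims [12]. The symmetric $L_{R-P}$ scheme has an exactly solvable mean, but it is only expedient. The $L_{R-I}$ and $L_{R-\epsilon P}$ schemes can approach optimality, but each of their moments depends on a higher one.

Thathachar and Oommen [16], [14] singled out the solvable case under the name *ergodicity of the mean*. They require $E[\mathbf P(n+1)]=\mathbf Q^TE[\mathbf P(n)]$ for the action probabilities, with an ergodic stochastic matrix $\mathbf Q$. Finite-state automata satisfy a recursion of this kind for their state probabilities. By the work of Cover and Hellman [6], they need $\Omega(1/\epsilon)$ states to be $\epsilon$-optimal in all environments. Aaronson and Drucker [1] showed that a quantum memory evades the analogous bound for distinguishing two known coins. Without any requirement of solvability, Auer *et al.* [3] gave algorithms that follow the best action in arbitrary environments.

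Economides [7] introduced multiple response automata, in which each response has its own adaptation rate. He proved that the quadratic terms in the mean recursion cancel when the expected rate is the same for all actions. He left open how to choose the rates so that this happens. In an unknown environment there is only one choice. Each expected rate is an average under a distribution that can vary freely, so all the rates must be equal. This returns us to the symmetric $L_{R-P}$ scheme. The underlying question remains: can the mean of a multiple response automaton close exactly, in every environment and on few variables, while the automaton performs nearly optimally?

In this correspondence, we answer this question. We let the recursion carry $m$ real statistics of the state, and we allow $\mathbf Q$ to have negative entries. We call $m$ the *order*. There are three results.

1. With matrix adaptation rates, order $O(K^2\log^2(K/\epsilon))$ suffices. The automaton is $\epsilon$-optimal on all sufficiently long windows, even in environments that react to its actions, as a network reacts to its router.
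2. For fixed $K$ and small $\epsilon$, this order is best possible up to an absolute constant, already in stationary environments.
3. In reactive environments, cancellation between the actions is indispensable. If each action contributes linearly by itself, as with any finite classical or quantum memory, the order is $\Omega_K(\epsilon^{-(K-1)/2})$.

The construction uses fixed-share updating [9], regret on windows [8], the linearization of a nonlinear system by its powers [5], and the Möbius invariance of the Dirichlet space [2]. The second result reduces the problem to rational approximation as in [1, Lemma 12], and then uses Stahl's sharp form [15] of Newman's theorem [13]. Poles of nearly best approximants in one variable are studied in [17], and approximants in several variables are constructed in [4]. The adversary in the third result is related to those used against finite-state predictors [11].

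## II. Multiple Response Automata with Matrix Rates

An automaton has actions $a_1,\dots,a_K$, where $K\ge2$. In state $s(n)$ it selects $a_i$ with probability $P_i(n)=P_i(s(n))$. It then receives a response $X(n)$ from a finite set $\mathcal X\subset[0,1]$ containing $0$ and $1$. Small responses are favorable. The next state is drawn by a time-invariant rule from the current state, action and response.

A *stationary* environment answers $a_i$ by $x$ with probability $d_i(x)$. A *reactive* environment may choose these probabilities anew before each action, as any function of the past actions, responses and states $s(0),\dots,s(n)$. Let $c_i(n)$ be the resulting mean response to $a_i$. The average response of the automaton is
$$M(n)=\mathbf P(n)\cdot\mathbf c(n).$$
We write $e_i$ for the $i$th unit vector. Logarithms are natural unless a base is shown.

We begin with a comparison of two actions having weights $(1-g)/2$ and $(1+g)/2$. Fix $0<\epsilon<1$ and put
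$$\gamma=\frac\epsilon3,\qquad \delta=\frac{\epsilon}{12K^2},\qquad \rho=1-\delta^2 .$$
If the loss of the first action exceeds that of the second by $u\in[-1,1]$, the fixed-share rule replaces $g$ by
$$T_u(g)=\rho\tanh(\operatorname{artanh}g+\delta u)\in[-\rho,\rho].$$
This rule is nonlinear. It becomes affine, and nearly finite-dimensional, when expressed through the weighted powers
$$v(g)=\left(g,\ \frac{g^2}{\sqrt2},\ \frac{g^3}{\sqrt3},\ \dots\right)\in\ell^2 .$$

*Lemma 1:* (a) There are linear operators $A_u$ on $\ell^2$ with $\|A_u\|\le1$ such that
$$v(T_u(g))=A_uv(g)+b_u\quad(|g|<1),\qquad\text{where } b_u=v(T_u(0)).$$
(b) There is a subspace $W\subset\ell^2$ of dimension $O(\log^2(1/\delta))$ whose orthogonal projection $\Pi$ satisfies
$$\|\Pi v(g)-v(g)\|\le\delta^4\qquad(|g|\le\rho).$$

*Proof:* (a) We have $\langle v(g),v(h)\rangle=-\log(1-gh)$, and therefore
$$\|v(\tanh x)-v(\tanh y)\|^2=2\log\cosh(x-y).$$
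This distance is invariant under translation. Since $v(0)=0$, the correspondence
$$v(\tanh x)\mapsto v(\tanh(x+\delta u))-v(\tanh\delta u)$$
preserves inner products. The vectors $v(g)$ span a dense subspace, because a vector orthogonal to all of them defines a vanishing power series. The correspondence thus extends to a linear isometry of $\ell^2$. Let $A_u$ be this isometry followed by $\operatorname{diag}(\rho,\rho^2,\dots)$.

(b) Let $J=\lceil2\log_2(1/\delta)\rceil$. The intervals $[1-2^{1-j},1-2^{-j}]$, $1\le j\le J$, and their mirror images cover $[-\rho,\rho]$. Consider the complex disk of radius $2^{-j}$ about the midpoint of the $j$th interval. It lies in $|g|\le1-2^{-j-1}$, where $v$ is analytic and
$$\|v(g)\|^2=-\log(1-|g|^2)\le J+1.$$
The interval lies in the concentric disk of half the radius. By Cauchy's estimate, the first $h$ Taylor terms approximate $v$ on it within $2^{1-h}\sqrt{J+1}$. This is at most $\delta^4$ for some $h=O(\log(1/\delta))$. Let $W$ be the span of the $2Jh$ Taylor coefficients used. □

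The automaton has levels $k=2,\dots,K$. Level $k$ compares $a_k$ with the recommendation of the slower level $k-1$. Its rates are
$$\lambda_k=\tfrac12\delta^{2(K-k)},\qquad r_k=\delta^2\lambda_k=\lambda_{k-1}.$$
The state $s$ consists of a number $\mu_{ik}$ and a vector $z_{ik}\in W$ for each pair $i<k$. Write $z_{ik,1}$ for the first $\ell^2$ coordinate of $z_{ik}$. The recommendations are $p^1=e_1$ and
$$
\begin{aligned}
q^k&=\sum_{i<k}\left[\frac{\mu_{ik}-z_{ik,1}}2\,e_i+\frac{\mu_{ik}+z_{ik,1}}2\,e_k\right],\\
p^k&=(1-\delta)q^k+\frac\delta k(e_1+\dots+e_k).
\end{aligned}\tag{1}
$$
Initially $z_{ik}=0$ and $\mu_{ik}=p_i^{k-1}$, computed successively for $k=2,\dots,K$.

For a loss vector $\xi\in[0,1]^K$, let $G_\xi$ be the affine map that makes the following simultaneous replacements for all $i<k$, with $u=\xi_i-\xi_k$:
$$
\begin{aligned}
\mu_{ik}&\leftarrow(1-r_k)\mu_{ik}+r_kp_i^{k-1},\\
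z_{ik}&\leftarrow(1-r_k-\lambda_k)z_{ik}+\lambda_k\Pi(A_uz_{ik}+\mu_{ik}b_u).
\end{aligned}\tag{2}
$$
The coordinate $\mu_{12}$ always equals $1$. On reachable states, (1) and (2) are therefore linear in $s$.

We can now define the *Matrix Rate Multiple Response (MMR) algorithm*:
$$
\begin{aligned}
&\text{Select }a_i\text{ with probability }P_i(n)=(1-\gamma)p_i^K(n)+\gamma/K.\\
&\text{If }a_i\text{ was selected and }X(n)=x,\text{ then}\\
&\qquad s(n+1)=G_{xe_i}s(n)\quad\text{with probability }\frac{\gamma}{KP_i(n)},\\
&\qquad s(n+1)=s(n)\qquad\quad\text{otherwise.}
\end{aligned}
$$
Each action and response has its own rate, as in [7], but the rate is now a matrix. These matrices are fixed in advance and use no knowledge of the environment.

## III. Norms of Behavior

We first say what is required of the mean and of the performance.

*Definition 1:* An automaton is *linear in the mean of order $m$* if there is a bounded map $\phi$ from its states to $\mathbb R^m$ with two properties. Each $P_i(s)$ is a linear function of $\phi(s)$. In each stationary environment there is a real matrix $\mathbf Q$ such that
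$$E[\phi(s(n+1))\mid s(n)=s]=\mathbf Q^T\phi(s)\quad\text{for all states }s.$$
It is *ergodic in the mean* if, in each such environment, $E[\phi(s(n))]$ also has a limit independent of the initial state.

*Definition 2:* An automaton is *uniformly $\epsilon$-optimal* if, in every stationary environment,
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}E[M(n)]\le\min_ic_i+\epsilon .$$

*Definition 3:* An automaton is *$\epsilon$-tracking* with window $N_0$ if, in every reactive environment,
$$\frac1N\sum_{n=n_0}^{n_0+N-1}E[M(n)-c_j(n)]\le\epsilon\qquad\text{for all }j,\ n_0\ge0,\ N\ge N_0 .$$

The comparison in Definition 3 uses the mean responses that the environment offered during the actual run. Tracking implies uniform $\epsilon$-optimality.

The next lemma shows that the MMR algorithm is feasible, and bounds its loss along every sequence of updates.

*Lemma 2:* Apply $G_{\xi(0)},G_{\xi(1)},\dots$ to the initial state, for arbitrary $\xi(t)\in[0,1]^K$. The states are uniformly bounded, and each $p^k(t)$ is a probability vector on $\{1,\dots,k\}$. For every action $j$ and every set $\mathcal I$ of consecutive indices,
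$$\sum_{t\in\mathcal I}(p^K(t)-e_j)\cdot\xi(t)\le4K\delta|\mathcal I|+B,\qquad B=4\delta^{3-2K}\log(1/\delta).\tag{3}$$

*Proof:* Fix the sequence $\xi(t)$. Suppose, by induction on $k$, that $p^{k-1}(t)$ is a probability vector for all $t$. We represent level $k$ as the expectation of an auxiliary chain $(I,g,y,\nu)$. Initially $I$ has law $p^{k-1}(0)$, and $g$, $y\in W$ and $\nu$ are zero. At step $t$ the chain does one of three things.

- With probability $r_k$ it *restarts*: it draws $I$ from $p^{k-1}(t)$ and sets $g,y,\nu$ to zero.
- With probability $\lambda_k$ it *learns*: with $u=\xi_I(t)-\xi_k(t)$, it replaces $(g,y,\nu)$ by $(T_u(g),\Pi(A_uy+b_u),\nu+1)$.
- Otherwise it stays where it is.

Comparison with (2) gives
$$\mu_{ik}=\Pr[I=i],\qquad z_{ik}=E[y\,1_{\{I=i\}}].$$
By Lemma 1, a learning step increases $\|y-v(g)\|$ by at most $\delta^4$. Hence $\|y-v(g)\|\le\nu\delta^4$. Also $E[\nu(t+1)]=(1-r_k)E[\nu(t)]+\lambda_k$, so $E[\nu]\le\delta^{-2}$. It follows that
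$$E\|y-v(g)\|\le\delta^2,$$
which proves boundedness. Define the probability vectors
$$\bar q^k=E\left[\frac{1-g}2e_I+\frac{1+g}2e_k\right],\qquad\bar q^1=e_1.$$
The entries of $q^k$ sum to one, and $\|q^k-\bar q^k\|_1\le\delta^2\le\delta/k$. By (1), $p^k$ is a probability vector. This completes the induction, and it also gives
$$\|p^k-\bar q^k\|_1\le3\delta.\tag{4}$$

Next we show that the law $\mu^k$ of $I$ stays close to $\bar q^{k-1}$. Since $|T_u(g)-g|\le\delta+\delta^2$,
$$\|\bar q^k(t+1)-\bar q^k(t)\|_1\le2r_k+\lambda_k(\delta+\delta^2)\le2\delta\lambda_k.$$
Let $\Delta(t)=\|\mu^k(t)-\bar q^{k-1}(t)\|_1$. Using (2), (4) and $\lambda_{k-1}=r_k$, we obtain
$$\Delta(t+1)\le(1-r_k)\Delta(t)+5\delta r_k.$$
Since $\Delta(0)\le3\delta$, we have $\Delta(t)\le5\delta$ for all $t$. Consequently
$$(\mu^k(t)-\bar q^{k-1}(t))\cdot\xi(t)\le\tfrac52\delta.\tag{5}$$

It remains to bound the loss within a level. We use $1\pm\tanh x=e^{\pm x}/\cosh x$, $(\log\cosh)''\le1$, and $1\pm\rho h\ge\rho(1\pm h)$. Together they give
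$$\log(1\pm T_u(g))-\log(1\pm g)\ge\delta u(\pm1-g)-2\delta^2.$$
The expectation of $u(1-g)/2$ is $(\bar q^k-e_k)\cdot\xi$. The expectation of $u(-1-g)/2$ is $(\bar q^k-\mu^k)\cdot\xi$. A restart lowers $\log(1\pm g)$ by at most $\log2$. Hence $\Phi_\pm=E[\log(1\pm g)]$ satisfy
$$
\begin{aligned}
(\bar q^k(t)-e_k)\cdot\xi(t)&\le\frac{\Phi_+(t+1)-\Phi_+(t)}{2\delta\lambda_k}+\tfrac32\delta,\\
(\bar q^k(t)-\mu^k(t))\cdot\xi(t)&\le\frac{\Phi_-(t+1)-\Phi_-(t)}{2\delta\lambda_k}+\tfrac32\delta.
\end{aligned}
$$
Both potentials lie in $[\log\delta^2,\log2]$. Sum over $\mathcal I$ and use (5). Each of the sums
$$\sum_{t\in\mathcal I}(\bar q^k-e_k)\cdot\xi\qquad\text{and}\qquad\sum_{t\in\mathcal I}(\bar q^k-\bar q^{k-1})\cdot\xi$$
is then at most $4\delta|\mathcal I|+B_k$, where $B_k=\log(2/\delta^2)/(2\delta\lambda_k)$. Finally, write
$$p^K-e_j=(p^K-\bar q^K)+\sum_{k>j}(\bar q^k-\bar q^{k-1})+(\bar q^j-e_j).$$
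The first term is bounded by (4), and the last vanishes if $j=1$. Each level occurs at most once, and $\sum_{k=2}^KB_k\le B$. This proves (3). □

*Theorem 1:* The MMR automaton is ergodic in the mean, of order $O(K^2\log^2(K/\epsilon))$. In every stationary environment its state converges in distribution to a limit independent of the initial state. It is $\epsilon$-tracking with window
$$N_0=\left(\frac{12K^2}\epsilon\right)^{2K-1}\log\frac{12K^2}\epsilon .$$

*Proof:* Take $\phi(s)=s$, which has $\binom K2(1+\dim W)$ coordinates. For a given action and response,
$$P_i(s)\,E[s(n+1)\mid s,a_i,x]=\left(P_i(s)-\frac\gamma K\right)s+\frac\gamma KG_{xe_i}s .$$
The quadratic terms $P_i(s)s$ add up to $s$ when we sum over the actions. Thus, in every stationary environment,
$$\mathbf Q^T=(1-\gamma)\mathbf I+\frac\gamma K\sum_i\sum_xd_i(x)G_{xe_i}.\tag{6}$$

Arrange the state in the blocks $\mu_{\cdot2},z_{\cdot2},\mu_{\cdot3},z_{\cdot3},\dots$. By (2), each new block depends only on its old value and on earlier blocks. Its dependence on itself has Euclidean norm at most $1-r_2$. Its dependence on earlier blocks is bounded uniformly in $\xi$. Give the $j$th block weight $\theta^j$, with $\theta>0$ small. In the weighted sum of the block norms, every affine map $G_\xi$ has Lipschitz constant at most $1-r_2/2$.

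The mean map (6), viewed as an affine map, is therefore a strict contraction. This proves ergodicity in the mean. Moreover, the update of type $(i,x)$ has probability $\gamma d_i(x)/K$ whatever the state. The state is thus obtained by composing independent, identically distributed maps, each of which is a strict contraction with probability $\gamma$ and the identity otherwise. The compositions taken in reverse order converge almost surely, to a limit independent of the starting point. This gives convergence in distribution.

Now let the environment be reactive. Let $\chi(n)$ indicate that an update occurs at time $n$, and put $\xi(n)=X(n)e_i$ if $a_i$ is selected. The updates within a window are consecutive, so Lemma 2 gives, on every sample path,
$$\sum_n\chi(n)(p^K(n)-e_j)\cdot\xi(n)\le4K\delta\sum_n\chi(n)+B.$$
Given the past, $\chi(n)$ has mean $\gamma$ and $\chi(n)\xi(n)$ has mean $(\gamma/K)\mathbf c(n)$. Also $(\mathbf P(n)-p^K(n))\cdot\mathbf c(n)\le\gamma$. Taking expectations on a window of length $N$,
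$$\frac1N\sum_nE[M(n)-c_j(n)]\le\gamma+4K^2\delta+\frac{KB}{\gamma N}.$$
For $N\ge N_0$, each of the three terms is at most $\epsilon/3$. □

Thus the whole mean learning curve in a stationary environment is given by the powers of the matrix (6). Its size does not depend on the number of responses. For two actions, the window is $O(\epsilon^{-3}\log(2/\epsilon))$.

We now show that the order cannot be reduced by more than a constant factor. We use two facts from approximation theory.

**(S)** Let $\mathcal E_n$ be the least uniform error in approximating $|t|$ on $[-1,1]$ by a real rational function with numerator and denominator of degree at most $n$. Stahl [15] proved that $e^{\pi\sqrt n}\mathcal E_n\to8$. In particular, $\mathcal E_n\ge c_0e^{-\pi\sqrt n}$ for an absolute constant $c_0>0$.

**(B)** A polynomial of degree at most $m$ that is bounded by $1$ on a nondegenerate real box is bounded by $e^{Cm}$ on any given bounded complex set. Here $C$ depends only on the box and the set. This is Bernstein's growth inequality, applied in each variable.

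In Lemma 3 and Theorem 2 we put $L=\log(1/\epsilon)$ and $\sigma=e^{-\sqrt L}$, and take $\epsilon$ small. Constants may depend on $K$ and may change from line to line.

*Lemma 3:* Let $U$ and $D\not\equiv0$ be real polynomials of degree at most $m$, where $1\le m\le K^2L^2$. Suppose that
$$\big|U(t)-|t|D(t)\big|\le\epsilon|D(t)|\qquad(-\sigma\le t\le\sigma).$$
Then $D$ has at least $L^2/\pi^2-CL^{3/2}$ zeros, counted with multiplicity, in the complex disk $|t|\le\sigma$.

*Proof:* The function $f(t)=U(\sigma t)/(\sigma D(\sigma t))$ approximates $|t|$ on $[-1,1]$ within $\epsilon/\sigma\le1$. Write it in lowest terms, with denominator
$$\prod_\zeta\frac{t-\zeta}{\max(1,|\zeta|)}.$$
Its numerator is at most $2^{m+1}$ in modulus on $[-1,1]$. By (B), it is at most $e^{Cm}$ on the unit disk.

The average of $\log\big(|R-a|/\max(1,a)\big)$ over $R\in[1/2,1]$ is bounded below uniformly in $a\ge0$. Apply this with $a=|\zeta|$ and sum over the poles. For some $R\in[1/2,1]$, the denominator is at least $e^{-Cm}$ in modulus on $|t|=R$. Hence $|f|\le e^{Cm}$ on that circle.

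Let $n$ be the number of poles inside the circle, and let $f_0$ be the sum of their principal parts. For $J\ge1$ and $|t|<R$, set
$$F(t)=\frac{t^J}{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{f(\zeta)}{\zeta^J(\zeta-t)}\,d\zeta .$$
The contribution of $f_0$ is zero, as we see by moving the contour to infinity. Therefore $F$ is the tail, from degree $J$ on, of the Taylor series of $f-f_0$. So $f-F$ is a real rational function of degree at most $n+J$.

For $|t|\le\sigma$ we have $|F(t)|\le2(2\sigma)^Je^{Cm}$, which is at most $\epsilon$ for some $J=O(L^{3/2})$. Then $(f-F)(\sigma t)/\sigma$ approximates $|t|$ on $[-1,1]$ within $2\epsilon/\sigma^2$. By (S),
$$\pi\sqrt{n+J}\ge L-2\sqrt L-C.$$
Each of the $n$ poles comes from a zero of $D$ in $|t|\le\sigma$, so the lemma follows. □

*Theorem 2:* For fixed $K$ and all sufficiently small $\epsilon$, a uniformly $\epsilon$-optimal automaton that is linear in the mean of order $m$ satisfies
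$$m\ge\binom K2\frac{\log^2(1/\epsilon)}{\pi^2}-C_K\log^{3/2}(1/\epsilon).$$

*Proof:* We may assume that $m\le K^2L^2$ and that the components of $\phi$ are linearly independent. Consider the environments with responses $0$ and $1$, indexed by $\mathbf c\in[0,1]^K$. The conditional expectation in Definition 1 is affine in $\mathbf c$, and it determines $\mathbf Q$. So $\mathbf Q$ is affine in $\mathbf c$. Its powers are bounded, since $\phi$ is bounded and its values span $\mathbb R^m$.

By Cramer's rule, the Abel mean
$$(1-\beta)\sum_{n\ge0}\beta^nE[M(n)],\qquad0<\beta<1,$$
is a ratio of polynomials in $(\beta,\mathbf c)$, each of degree at most $m$ in $\mathbf c$. Expand both in powers of $1-\beta$. Let $D(\mathbf c)$ be the first coefficient of the denominator that is not identically zero, and let $U(\mathbf c)$ be the corresponding coefficient of the numerator.

The Abel mean is bounded, so it tends to $U/D$ as $\beta\uparrow1$ wherever $D\ne0$. By Definition 2, this limit lies between $\min_ic_i$ and $\min_ic_i+\epsilon$. By continuity,
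$$\big|U(\mathbf c)-D(\mathbf c)\min_ic_i\big|\le\epsilon|D(\mathbf c)|\quad\text{on }[0,1]^K.\tag{7}$$
Normalize so that the maximum of $|D|$ on the cube is $1$.

We next show that $D$ is very small near each hyperplane $c_i=c_j$. Write $\mathbf c=\mathbf y+t(e_i-e_j)$ with $y_i=y_j$. First let $y_i\in[1/4,1/3]$, and let the remaining coordinates lie in $[2/3,1]$. For real $|t|\le\sigma$, the minimum in (7) is $y_i-|t|$.

Apply Lemma 3 to $y_iD-U$ and $D$, as polynomials in $t$. Either $D$ vanishes identically in $t$, or it has at least
$$n_*=\lceil L^2/\pi^2-CL^{3/2}\rceil$$
zeros in $|t|\le\sigma$. On $|t|=1$ we have $|D|\le e^{Cm}$ by (B). Dividing out $n_*$ zeros and using the maximum principle, we obtain in either case
$$|D(\mathbf y+t(e_i-e_j))|\le e^{Cm}\sigma^{n_*}\qquad(t\in\mathbb C,\ |t|\le\sigma).\tag{8}$$
Now fix $t$ and apply (B) in $\mathbf y$. With a larger $C$, (8) holds on any fixed bounded part of the complex hyperplane $y_i=y_j$.

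Finally, we count zeros on a line that meets all these hyperplanes. The line $\mathbf c^0+\tau(1,2,\dots,K)$ meets $c_i=c_j$ at
$$\tau_{ij}=\frac{c_j^0-c_i^0}{i-j}.$$
These are distinct linear forms in $\mathbf c^0$. So there is a fixed box of points $\mathbf c^0$ on which they are separated by some $\kappa>0$. By (B) and the normalization, this box contains a point with $|D(\mathbf c^0)|\ge e^{-Cm}$. Write the restriction of $D$ to the line through this point as
$$H(\tau)=\alpha\prod_\zeta\frac{\tau-\zeta}{\max(1,|\zeta|)}.$$
Then $|\alpha|\ge|H(0)|\ge e^{-Cm}$.

Let $m_{ij}$ count the zeros at distance less than $\kappa/2$ from $\tau_{ij}$. The mean of $\log|H|$ on the circle $|\tau-\tau_{ij}|=\sigma/K$ is
$$\log|\alpha|+\sum_\zeta\log\frac{\max(\sigma/K,|\tau_{ij}-\zeta|)}{\max(1,|\zeta|)}\ \ge\ -m_{ij}\sqrt L-Cm.$$
By (8), the same mean is at most $-n_*\sqrt L+Cm$. Hence
$$m_{ij}\ge n_*-Cm/\sqrt L\ge L^2/\pi^2-CL^{3/2}.$$
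No zero is counted for two pairs, so $m\ge\sum_{i<j}m_{ij}$. □

For each $K$ and all sufficiently small $\epsilon$, the least order therefore lies between two absolute multiples of $K^2\log^2(1/\epsilon)$. This holds both for uniform $\epsilon$-optimality and for $\epsilon$-tracking.

In (6), as in [7], linearity appears only after summing over the actions. We finish by showing what is lost if this cancellation is not used.

*Definition 4:* An automaton has *linear memory of order $m$* if there are a bounded map $\phi$ into $\mathbb R^m$ and matrices $\Lambda_{i,x}$ such that each $P_i$ is linear in $\phi$ and
$$P_i(s)\,E[\phi(s(n+1))\mid s,a_i,x]=\Lambda_{i,x}\phi(s)\quad\text{for all }s,i,x.$$

This is a controlled form of an observable operator model [10], and it implies linearity in the mean. It includes every $m$-state stochastic automaton, with $\phi$ the indicator vector of the state. It also includes every quantum memory of dimension $d$, with $\phi$ the density matrix and $m=d^2$.

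*Theorem 3:* If an automaton with linear memory of order $m$ is $\epsilon$-tracking with any finite window, then
$$m\ge\frac1{(K-1)!}\left(\frac1{8(8+\sqrt K)\sqrt\epsilon}\right)^{K-1}.$$
This holds even if the environment sees only past actions and responses.

*Proof:* Put
$$N=\lceil1/\epsilon\rceil,\qquad\theta=(32N)^{-1/2},\qquad h=(8+\sqrt K)\sqrt\epsilon.$$
Let $\hat{\mathbf P}(n)$ be the conditional law of the next action, given the past actions and responses. For a probability vector $\mathbf y$, consider the environment with responses $0$ and $1$ and means
$$c_i(n)=\tfrac12+\theta\operatorname{sign}(\hat P_i(n)-y_i).$$
Then $(\hat{\mathbf P}(n)-\mathbf y)\cdot\mathbf c(n)=\theta\|\hat{\mathbf P}(n)-\mathbf y\|_1$.

Apply Definition 3 on a long window whose length is a multiple of $N$, and average over $j$ with weights $y_j$. On some block of $N$ consecutive instants, the average of $E\|\hat{\mathbf P}(n)-\mathbf y\|_1$ is at most $\epsilon/\theta\le8\sqrt\epsilon$.

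Let $\mathbf f$ be the vector of action frequencies in that block. It differs from the block average of $\hat{\mathbf P}(n)$ by an average of martingale differences, whose expected squared Euclidean norm is at most $1/N$. Hence $E\|\mathbf f-\mathbf y\|_1\le h$. By Markov's inequality, the event
$$\mathcal A_{\mathbf y}=\{\|\mathbf f-\mathbf y\|_1\le8h\}$$
has probability at least $7/8$.

Now replace the responses in this block by fair coin tosses. By the chain rule, the relative entropy of the original law of actions and responses with respect to the new law is at most $4\theta^2N=1/8$. By Pinsker's inequality, probabilities change by at most $1/4$. So $\mathcal A_{\mathbf y}$ still has probability at least $5/8$.

Let $\phi_{\mathbf y}$ be the mean of $\phi$ at the start of the block. Under fair coin responses, the probability of a given sequence of $N$ actions is a fixed linear function of $\phi_{\mathbf y}$. It is obtained by applying the corresponding matrices $(\Lambda_{i,0}+\Lambda_{i,1})/2$ in turn, followed by the functional that represents $\sum_iP_i=1$. Thus the matrix whose $(\mathbf y,\mathbf y')$ entry is the probability of $\mathcal A_{\mathbf y'}$, starting from $\phi_{\mathbf y}$, has rank at most $m$.

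Let $J$ be the largest integer less than $1/(8h)$. If $J=0$, the theorem is trivial. Otherwise let $\mathbf y$ and $\mathbf y'$ range over the probability vectors whose entries are multiples of $1/J$. Their mutual $\ell^1$ distances exceed $16h$, so the events $\mathcal A_{\mathbf y}$ are disjoint. The matrix then has row sums at most $1$ and diagonal entries at least $5/8$. It is strictly diagonally dominant, hence nonsingular. Therefore
$$m\ge\binom{J+K-1}{K-1}\ge\frac{(J+1)^{K-1}}{(K-1)!}\ge\frac{(8h)^{-(K-1)}}{(K-1)!}.\qquad\square$$

## IV. Conclusion

Graded scalar rates cannot satisfy the ergodicity condition of [7] in every environment. With matrix rates, a multiple response automaton can have an exactly linear mean in every stationary environment and be $\epsilon$-tracking in every reactive one. For fixed $K$ and small $\epsilon$, the least order of the recursion is $\Theta(K^2\log^2(1/\epsilon))$, and stationary environments alone already require this order. Finite classical and quantum memories need an order polynomial in $1/\epsilon$ for tracking.

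The order counts real statistics, so these results do not bound the number of bits stored by the MMR automaton. Its window is polynomial in $1/\epsilon$, but with an exponent that grows with $K$. It remains open whether the same order can be attained with a window polynomial in both $K$ and $1/\epsilon$, and whether a tracking automaton can attain the constant in Theorem 2.

## References

[1] S. Aaronson and A. Drucker, "Advice coins for classical and quantum computation," in *Proc. ICALP*, 2011; arXiv:1101.5355.

[2] J. Arazy and S. D. Fisher, "The uniqueness of the Dirichlet space among Möbius-invariant Hilbert spaces," *Illinois J. Math.*, vol. 29, pp. 449–462, 1985.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[4] N. Boullé, A. Herremans and D. Huybrechs, "Multivariate rational approximation of functions with curves of singularities," arXiv:2312.13202, 2023.

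[5] T. Carleman, "Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires," *Acta Math.*, vol. 59, pp. 63–87, 1932.

[6] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inform. Theory*, vol. 16, no. 2, pp. 185–195, 1970.

[7] A. A. Economides, "Multiple response learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 26, no. 1, pp. 153–156, Feb. 1996.

[8] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," in *Proc. ICML*, 2009.

[9] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, pp. 151–178, 1998.

[10] H. Jaeger, "Observable operator models for discrete stochastic time series," *Neural Computation*, vol. 12, no. 6, pp. 1371–1398, 2000.

[11] E. Meron and M. Feder, "Finite-memory universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 50, no. 7, pp. 1506–1523, 2004.

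[12] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Englewood Cliffs, NJ: Prentice Hall, 1989.

[13] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[14] B. J. Oommen and M. A. L. Thathachar, "Multiaction learning automata possessing ergodicity of the mean," *Inform. Sci.*, vol. 35, pp. 183–198, 1985.

[15] H. Stahl, "Best uniform rational approximation of $|x|$ on $[-1,1]$," *Russian Acad. Sci. Sb. Math.*, vol. 76, pp. 461–487, 1993.

[16] M. A. L. Thathachar and B. J. Oommen, "Learning automata possessing ergodicity of the mean: The two action case," Tech. Rep. TR-24, Carleton University, May 1983.

[17] "Sharp Gaussian approximation on the line," arXiv:2612.31705, 2026.
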